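# Balanced random parameters and exact termination of the relaxation method for linear inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

González-Gutiérrez and Todorov observed that the relaxation method reaches exactly feasible points sooner when its parameter $\lambda$ is redrawn at random in each step. We ask which distribution should be used. Consider independent, identically distributed parameters in a compact subset of $(0,\infty)$, and finite systems with full-dimensional solution set. We prove that the expected number of steps is polynomial in the size of the system, a condition number $\kappa$ and the logarithm of the initial distance if and only if $\lambda$ is nonconstant and $\mathsf E[\lambda(2-\lambda)]=0$. The worst-case dependence on $\kappa$ is then $\kappa^4$, up to a logarithm. The upper bound extends to semi-infinite systems with finite $\kappa$ when a most violated inequality is always selected. If $\mathsf E[\lambda(2-\lambda)]\ne0$, the method can need exponentially many steps on the regular simplex. No periodic sequence of parameters has a polynomial bound.

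## 1 Introduction

We consider linear systems, finite or semi-infinite,

$$\sigma=\{a_t'x\ge b_t,\ t\in T\},\tag{1}$$

where $x\in\mathbb R^n$ and $\|a_t\|=1$ for all $t\in T$. The solution set $F$ is assumed to be nonempty. From $x^r\notin F$, the relaxation method moves to

$$x^{r+1}=x^r+\lambda_r\varepsilon_ra_{t_r},$$

where $t_r$ is the index of a most violated inequality, $\varepsilon_r$ is its violation and $\lambda_r>0$ is the relaxation parameter. We denote by $\tau\le\infty$ the first $r$ with $x^r\in F$.

The method is due to Agmon [1] and to Motzkin and Schoenberg [14]. In [14] it is shown that $\lambda_r\equiv2$ gives $\tau<\infty$ for finite systems with $\dim F=n$. Goffin [5] extended this to a range of fixed parameters depending on the polyhedron. He also proved that no fixed parameter makes the method polynomial in the length of the input [6]. Termination can also be forced by steps that are not proportional to the violation, as in [2] and [13].

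Semi-infinite systems are treated in [11] and [7]. In [8], González-Gutiérrez and Todorov prove convergence for arbitrary $\lambda_r\in[\nu,2]$, with $\nu>0$, when $\dim F=n$. All their experiments with random parameters ended at exactly feasible points, and they recommend a random choice over a fixed one. Combettes and Madariaga [3] allow random parameters larger than $2$, under a condition which here reads $\mathsf E[\lambda(2-\lambda)]\ge0$. Their basic summability estimate [3, Theorem 3.2] is weighted by this mean, so it gives no information on the steps when the mean is zero.

These works leave open which distribution is the right one for reaching $F$. To state the answer, we call $\sigma$ *regular*, with constants $0<\delta\le R$, if

$$\text{for each }y\in F\text{ there is }z\text{ with }\|z-y\|\le R\text{ and }B_\delta(z)\subset F,\tag{2}$$

where $B_\delta(z)$ is the ball of center $z$ and radius $\delta$. We put

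$$\kappa=R/\delta,\qquad \ell_0=\log^+\big(d(x^0,F)/R\big).$$

A system with $\dim F=n$ is regular if $F$ is bounded. It is also regular if $T$ is finite, by Hoffman's bound [10] applied to $\{a_t'x\ge b_t+\delta\}$. We say that a choice of parameters is *polynomial* if $\mathsf E\tau$ is bounded by one polynomial in $|T|$, $n$, $\kappa$ and $\ell_0$, for all finite regular systems and all initial points. This refers to $\kappa$ and not to the length of the input, so there is no conflict with [6].

Let the $\lambda_r$ be independent copies of a random variable $\lambda$ with values in a compact subset of $(0,\infty)$. We call its law *balanced* if $\lambda$ is nonconstant and $\mathsf E[\lambda(2-\lambda)]=0$. An example is the uniform law on $[1,1+\sqrt3]$. Our main result, Theorem 16, says that **such a law is polynomial if and only if it is balanced, and that no periodic sequence is polynomial.** Thus a random choice can be superior in the worst case to every fixed one, but no law on the interval $[\nu,2]$ of [8] is polynomial.

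Section 2 describes the algorithm and proves its convergence. Section 3 bounds $\mathsf E\tau$ for balanced laws, including the semi-infinite case. Section 4 analyzes the test systems that give the lower bounds.

## 2 Random projection algorithm and its convergence

We fix bounds $0<\nu\le2\le\Lambda$ such that $\lambda\in[\nu,\Lambda]$, and write

$$\omega_r=\lambda_r(2-\lambda_r)=1-(1-\lambda_r)^2,\qquad\Delta=\mathsf E\,\omega_r.$$

**Algorithm 1** *Relaxation algorithm with independent random parameters:*

1. *Fix $M\ge1$ and $x^0\in\mathbb R^n$, and put $r=0$.*
2. *Let $\mu_r=\sup_{t\in T}(b_t-a_t'x^r)$. If $\mu_r\le0$, stop.*
3. *Select $t_r\in T$ such that $\varepsilon_r:=b_{t_r}-a_{t_r}'x^r\ge\mu_r/M$.*
4. *Draw $\lambda_r$ and put $x^{r+1}=x^r+\lambda_r\varepsilon_ra_{t_r}$. Increase $r$ by one and return to Step 2.*

**Remark 2** *The inequality is selected before $\lambda_r$ is drawn, that is, it is measurable with respect to the $\sigma$-field $\mathcal F_r$ generated by $\lambda_0,\dots,\lambda_{r-1}$. The factor $M$ comes from [7] and [8]. We call the selection exact if $M=1$. Exact selection is always possible after closing the set of pairs $(a_t,b_t)$, which changes neither $F$ nor $\mu_r$.*

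For $r\ge\tau$ we set $x^r=x^\tau$ and $\varepsilon_r=0$. Positive constants $c$ and $C$ depend only on $M$, $\nu$, $\Lambda$ and the law of $\lambda$, and may change from line to line. Let $d_r=d(x^r,F)$, and let $s_r(y)=a_{t_r}'y-b_{t_r}$ be the slack of the selected inequality at $y$. Expanding the square gives the classical identity

$$\|x^{r+1}-y\|^2=\|x^r-y\|^2-\omega_r\varepsilon_r^2-2\lambda_r\varepsilon_rs_r(y).\tag{3}$$

If $\Delta=0$, the squared distance to a point of $F$ need not decrease strictly in mean. The distance itself does, and this gives convergence without any assumption on $\dim F$.

**Theorem 3** *Let $\Delta\ge0$ and $\lambda\not\equiv2$. Then, for $r<\tau$ and any $\mathcal F_r$-measurable $y\in F$,*

$$\mathsf E\big[\|x^{r+1}-y\|\mid\mathcal F_r\big]\le\|x^r-y\|-c\,\frac{\varepsilon_r^4}{\|x^r-y\|^3}.\tag{4}$$

*Moreover, $\{x^r\}$ converges almost surely to a point of $F$.*

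**Proof.** Put $u=\omega_r\varepsilon_r^2/\|x^r-y\|^2$. Since $\varepsilon_r\le\|x^r-y\|$, we have $0\le1-u\le\Lambda^2$. By (3),

$$\frac{\|x^{r+1}-y\|}{\|x^r-y\|}\le\sqrt{1-u}=1-\frac u2-\frac{u^2}{2(1+\sqrt{1-u})^2}\le1-\frac u2-\frac{u^2}{2(1+\Lambda)^2}.$$

This gives (4), because $\mathsf E\,\omega_r\ge0$ and $\mathsf E\,\omega_r^2>0$.

For fixed $y\in F$, the nonnegative supermartingale $\|x^r-y\|$ converges, and $\sum_{r<\tau}\varepsilon_r^4/\|x^r-y\|^3$ has finite mean. So, almost surely, $\{x^r\}$ is bounded and $\varepsilon_r\to0$. Since $\mu_r\le M\varepsilon_r$, every cluster point lies in $F$.

We finish with the usual stochastic Fejér argument (see [4]). Almost surely, $\|x^r-y\|$ converges for all $y$ in a countable dense subset of $F$, and hence for all $y\in F$. Taking for $y$ a cluster point, we obtain $x^r\to y$. ■

## 3 Number of iterations of the algorithm

Throughout this section $\sigma$ is regular and $\Delta\ge0$. The bound on $\mathsf E\tau$ is given in Theorem 7, after three lemmas.

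Motzkin and Schoenberg [14] prove termination by observing that reflections in hyperplanes through the limit point preserve the distance to it. We use a quantitative, random form of this idea. Each time $d_r$ is halved, there is a probability of order at least $\kappa^{-2}$ that a later step uses a hyperplane whose distance from the limit is within a factor $O(\kappa)$ of $d_r$. One hyperplane can play this role for only $O(\log2\kappa)$ halvings.

The first lemma is a standard error bound (compare [11] and [8, Lemma 6]).

**Lemma 4** *For $r<\tau$ we have $d_r\le\kappa\mu_r\le M\kappa\varepsilon_r$.*

**Proof.** The function $f(x)=\sup_t(b_t-a_t'x)$ is convex. Let $y$ be the projection of $x^r$ on $F$ and take $z$ from (2), so that $f(z)\le-\delta$. For $0<s\le d_r$, the point $x_s=y+s(x^r-y)/d_r$ satisfies $d(x_s,F)=s$ and $0<f(x_s)\le s\mu_r/d_r$. By convexity,

$$x_s+\frac{f(x_s)}{\delta+f(x_s)}(z-x_s)\in F.$$

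Hence $s\le s\mu_r(R+s)/(\delta d_r)$. Divide by $s$ and let $s\to0$. ■

In the next two lemmas we assume that $0<d:=d_0\le R$, and we write

$$Z_r=\sum_{j<r}\omega_j\varepsilon_j^2,\qquad L_r=\sum_{j<r}\lambda_j\varepsilon_j,\qquad h=\min\{r:d_r\le d/2\}.$$

**Lemma 5** *The iterates converge almost surely to some $\bar x\in F$, and $\mathsf Eh\le H:=4M\kappa^2/\nu$. Let $G$ be the event that $s_r(\bar x)>d/(8\kappa)$ for some $r<\tau$. Almost surely outside $G$,*

$$Z_\infty\ge d^2/2,\qquad L_\infty\le2\kappa d,\qquad h\le H.$$

**Proof.** As in [8, Theorem 3], we bound the length of the path by means of an interior point. Let $y$ be the projection of $x^0$ on $F$, take $z$ from (2), and put $\tilde z=y+(d/R)(z-y)$. Then $\|x^0-\tilde z\|\le2d$ and $s_r(\tilde z)\ge d/\kappa$. Adding the identities (3) at $\tilde z$, we get

$$Z_r+\frac{2d}{\kappa}L_r\le4d^2.\tag{5}$$

Since $\mathsf EZ_r\ge0$, it follows that $\mathsf EL_\infty\le2\kappa d$. Thus, almost surely, $Z_r$ converges, $\varepsilon_r\to0$ and $x^r\to\bar x\in F$. By Lemma 4, $\lambda_r\varepsilon_r\ge\nu d/(2M\kappa)$ for $r<h$. Therefore

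$$h\le\frac{2M\kappa}{\nu d}L_\infty,\tag{6}$$

and $\mathsf Eh\le H$.

Identity (3) holds along each path, so we may also add it at the random point $\bar x$. Outside $G$, using (5),

$$d^2\le\|x^0-\bar x\|^2=Z_\infty+2\sum_{r<\tau}\lambda_r\varepsilon_rs_r(\bar x)\le Z_\infty+\frac d{4\kappa}L_\infty\le Z_\infty+\frac{4d^2-Z_\infty}8.$$

So $Z_\infty\ge4d^2/7$. The other two inequalities now follow from (5) and (6). ■

**Lemma 6** *If $\Delta=0$, then $\mathsf P(G)\ge1/(33\Lambda^2\kappa^2)$.*

**Proof.** Now $\{Z_r\}$ is a martingale. Let $\zeta\le\infty$ be the first $r$ with $L_r>2\kappa d$. For $r<\zeta$ we have $\varepsilon_r\le d_r\le d+L_r\le3\kappa d$. Hence $L_r\le4\Lambda\kappa d$ for $r\le\zeta$. Since $\omega_j\ge-\lambda_j^2$, we obtain from this and (5)

$$-16\Lambda^2\kappa^2d^2\le-L_r^2\le Z_r\le4d^2,\qquad r\le\zeta.$$

The stopped martingale is bounded, so $\mathsf EZ_\zeta=0$. Outside $G$, Lemma 5 gives $\zeta=\infty$ and $Z_\zeta\ge d^2/2$. Consequently

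$$0\ge\tfrac12d^2\big(1-\mathsf P(G)\big)-16\Lambda^2\kappa^2d^2\,\mathsf P(G),$$

which implies the claim. ■

**Theorem 7** *Let $\sigma$ be regular and let the law of $\lambda$ be balanced. Assume one of the following:*

*(a) $T$ has $m$ elements and $M$ is arbitrary;*

*(b) the selection is exact, and $\{a_t:t\in T\}$ can be covered by $m$ sets of diameter at most $1/(288\Lambda\kappa^2)$.*

*Then*

$$\mathsf E\tau\le C\kappa^4\big(m\log(2\kappa)+\ell_0\big).\tag{7}$$

**Proof.** By Lemma 6, $p=2/(81\Lambda^2\kappa^2)$ is a lower bound for $\mathsf P(G)$. Put

$$K=\sqrt{2/p}=9\Lambda\kappa,\qquad\theta=\frac1{32\kappa K}=\frac1{288\Lambda\kappa^2}.$$

We divide $T$ into at most $m$ classes. In case (a) they are the single indices. In case (b) they are chosen so that normals in the same class are at distance at most $\theta$.

Let $k_0$ be the first $r$ with $d_r\le R$. Apply (4) at the projection of $x^r$ on $F$. With Lemma 4, this gives $\mathsf E[d_{r+1}\mid\mathcal F_r]\le(1-c\kappa^{-4})d_r$. Hence $\mathsf P(k_0>r)\le(d_0/R)e^{-cr/\kappa^4}$, and

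$$\mathsf Ek_0\le C\kappa^4(1+\ell_0).\tag{8}$$

Given $k_i$, put $D_i=d_{k_i}$. If $D_i>0$, we say that *stage $i$ occurs*, and we let $k_{i+1}$ be the first $r>k_i$ with $d_r\le D_i/2$. Let $J\le\infty$ be the number of stages that occur. Lemmas 5 and 6 apply conditionally at each stopping time $k_i$, always with the same limit $\bar x$. In particular,

$$\mathsf E\tau\le\mathsf Ek_0+H\,\mathsf EJ.\tag{9}$$

We call stage $i$ *marked* if it occurs and there is $j$, with $k_i\le j<\tau$, such that

$$s_j(\bar x)>\frac{D_i}{8\kappa},\qquad\|x^j-\bar x\|\le2KD_i.\tag{10}$$

Let $y$ be the projection of $x^{k_i}$ on $F$. By (3), $\|x^r-y\|^2$, $r\ge k_i$, is a nonnegative supermartingale. By the maximal inequality, the conditional probability that it ever exceeds $K^2D_i^2$ is at most $K^{-2}=p/2$. If it never does, the second inequality in (10) holds for all $j\ge k_i$. So a stage that occurs is marked with conditional probability at least $p/2$. The expected number of marked stages is therefore at least $(p/2)\,\mathsf EJ$.

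We now bound this number along each path. To each marked stage assign one $j$ satisfying (10), together with the class of $t_j$. Suppose that stages $i<i'$, with steps $j$ and $j'$, receive the same class. In case (a), $s_{j'}(\bar x)=s_j(\bar x)$. In case (b), exact selection at $x^j$ gives $s_{j'}(x^j)\ge s_j(x^j)$, whence

$$s_{j'}(\bar x)\ge s_j(\bar x)-\|a_{t_j}-a_{t_{j'}}\|\,\|\bar x-x^j\|>\frac{D_i}{8\kappa}-2\theta KD_i=\frac{D_i}{16\kappa}.$$

Since $s_{j'}(x^{j'})<0$, in both cases

$$\frac{D_i}{16\kappa}<s_{j'}(\bar x)\le\|\bar x-x^{j'}\|\le2KD_{i'}\le2K\,2^{-(i'-i)}D_i.$$

Thus $i'-i<\log_2(1/\theta)$, and at most $m(1+\log_2(1/\theta))$ stages are marked. It follows that

$$\mathsf EJ\le\frac{2m}p\big(1+\log_2(1/\theta)\big).\tag{11}$$

Combining (8), (9) and (11) proves (7). ■

A finite covering as in (b) always exists, because the normals lie on the unit sphere. So a balanced law with exact selection terminates almost surely on every regular semi-infinite system.

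**Remark 8** *The same argument accounts for exact solutions such as those observed in [8]. If $\lambda$ is uniform on $[\nu,2]$, with $\nu<2$, and $T$ is finite or the selection is exact, then $\mathsf E\tau<\infty$.*

Indeed, (3) at the projection of $x^h$ gives $Z_\infty-Z_h\le d_h^2\le d^2/4$. Outside $G$ we therefore have $Z_h\ge d^2/4$. Put $\eta=\nu/(17\kappa^2)$. If $\lambda_r\ge2-\eta$ for all $r<H$, then outside $G$ we would also have $Z_h\le(\eta/\nu)L_\infty^2<d^2/4$. Hence $\mathsf P(G)\ge\mathsf P(\lambda\ge2-\eta)^{\lceil H\rceil}>0$. The proof of Theorem 7 applies with this $p$ and the corresponding $K$, $\theta$ and $m$. The resulting bound is not polynomial, and we show next that this is unavoidable.

## 4 Test systems

In this section the selection is exact unless stated otherwise, and ties are broken arbitrarily. Such a run is admissible for every $M\ge1$.

### 4.1 Laws with $\Delta\ne0$

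We need a standard martingale estimate.

**Lemma 9** *Let $g_r\in[0,\Gamma]$ be $\mathcal F_r$-measurable, and let $\beta,A>0$. For a fixed $k$ and either fixed sign,*

$$\mathsf P\Big(\pm\sum_{r=k}^{j-1}(\omega_r-\Delta)g_r\ge\beta\sum_{r=k}^{j-1}g_r+A\ \text{ for some }j\Big)\le\exp\Big(-\frac{8\beta A}{\Lambda^4\Gamma}\Big).$$

**Proof.** Hoeffding's lemma [9] states that a centered variable $X$ with values in an interval of length $l$ satisfies $\mathsf Ee^{sX}\le e^{s^2l^2/8}$. The values of $\omega_r$ lie in an interval of length $\Lambda^2$. So, for $s=8\beta/(\Lambda^4\Gamma)$, the sequence $\exp\big(s\sum_{r=k}^{j-1}(\pm(\omega_r-\Delta)-\beta)g_r\big)$ is a supermartingale. Apply the maximal inequality. ■

**Example 10** *Let $a_0,\dots,a_n\in\mathbb R^n$ be unit vectors with $a_i'a_j=-1/n$ for $i\ne j$, and let*

$$\sigma=\{a_i'x\ge-1,\ i=0,\dots,n\}.$$

*Then $F$ is the regular simplex with vertices $na_i$ and inradius $1$. Condition (2) holds with $\delta=1$ and $R=\kappa=n$.*

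**Theorem 11** *Let $\Delta\ne0$. There are constants $D\ge2$ and $c>0$ such that, for all large $n$, the run on Example 10 from $x^0=Dna_0$ satisfies*

$$\mathsf P(\tau\le N)\le(N+1)e^{-cn},\qquad N=0,1,2,\dots$$

*Thus $\mathsf E\tau$ is at least exponential in $n$, although $\kappa=n$ and $\ell_0\le\log D$.*

**Proof.** The violations $w_i=-1-a_i'x$ add up to $-(n+1)$. Initially $w_1=\dots=w_n=D-1$. A step replaces the largest violation $\mu_r$ by $(1-\lambda_r)\mu_r$ and adds $\lambda_r\mu_r/n$ to each of the others. In particular, the largest violation grows slowly:

$$\mu_{r+1}\le(1+\Lambda/n)\mu_r.\tag{12}$$

*Case $\Delta>0$.* Take $D=2$, $K_0=6\Lambda/\Delta$ and $K=96\Lambda^2K_0/\Delta$. Let $\bar w$ be the mean of $w_1,\dots,w_n$. As long as $\bar w>0$, the iterate is infeasible and $w_0<0$, so the index $0$ is not selected. At step $r$ write

$$v_i=w_i/\bar w,\qquad u_r=\max_{1\le i\le n}v_i\ge1,\qquad V_r=\sum_{i=1}^nv_i^2.$$

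A step multiplies $\bar w$ by $\phi_r=1-\lambda_ru_r/n^2$. Let $\zeta$ be the first $r$ with $u_r>K$. For large $n$ we have $\phi_r>0$ when $r<\zeta$, and so $\tau\ge\zeta$.

We claim that, for large $n$ and $r<\zeta$,

$$u_{r+1}^2\le(1+3\Lambda/n)u_r^2,\tag{13}$$

$$V_r\le2\Lambda Knu_r,\tag{14}$$

$$V_{r+1}\le V_r-\omega_ru_r^2+3\Lambda u_r.\tag{15}$$

Inequality (13) follows from (12) and $\phi_r=1-O(n^{-2})$.

For (14), we first check that the bounds $v_i\ge-\Lambda K$ are preserved. The selected coordinate becomes $(1-\lambda_r)u_r/\phi_r\ge-\Lambda K$. Any other becomes $(v_i+\lambda_ru_r/n)/\phi_r$, which is at least $-\Lambda K$ if $n\ge\Lambda K$. Hence $|v_i|\le\Lambda K$ for $r<\zeta$. Also $\sum|v_i|\le2nu_r$, because $\sum v_i>0$. These two bounds give (14).

Finally, since $\sum v_i=n$,

$$\phi_r^2V_{r+1}=V_r-\omega_ru_r^2+\frac{2\lambda_ru_r(n-u_r)}n+\frac{(n-1)\lambda_r^2u_r^2}{n^2}.$$

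The right side is $O(n)$ by (14). So $V_{r+1}\le V_r-\omega_ru_r^2+2\Lambda u_r+O(1/n)$, which gives (15).

Suppose that $\zeta\le N$. Let $k$ be the smallest index such that $u_r\ge K_0$ for all $k\le r\le\zeta$. As $u_0=1<K_0$, (13) yields $u_k\le2K_0$, and so $1\le k<\zeta$. Put $U=\sum_{r=k}^{\zeta-1}u_r^2$. By (13),

$$K^2/2\le u_\zeta^2-u_k^2\le3\Lambda U/n.$$

Thus $U\ge nK^2/(6\Lambda)$. By (14) and the choice of $K$, we get $V_k\le4\Lambda KK_0n\le\Delta U/4$. For $k\le r<\zeta$ we have $3\Lambda u_r\le\Delta u_r^2/2$. Adding (15) over these $r$ and using $V_\zeta\ge0$, we obtain

$$\sum_{r=k}^{\zeta-1}(\Delta-\omega_r)u_r^2\ge\frac{\Delta U}2-V_k\ge\frac\Delta8U+\frac{\Delta nK^2}{48\Lambda}.$$

Apply Lemma 9 with $g_r=u_r^2\mathbf 1_{\{r<\zeta\}}$ and $\Gamma=K^2$. For each fixed $k$, the last inequality has probability at most $\exp(-\Delta^2n/(48\Lambda^5))$. Summing over $k\le N$ settles this case.

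*Case $\Delta<0$.* Take $D=2+8\Lambda/|\Delta|$. Put $Q_r=\|x^r\|^2$ and $U_r=\sum_{j<r}\mu_j^2$, and let $\zeta$ be the first $r$ with $Q_r<Q_0/4$. For $r<\zeta$ we have $\|x^r\|\ge Dn/2>n$, so $\tau\ge\zeta$. Moreover, $x^r/(1+\mu_r)\in F$, whence $\mu_r\ge D/2-1=4\Lambda/|\Delta|$. Identity (3) at $y=0$ then gives

$$Q_{r+1}=Q_r-\omega_r\mu_r^2-2\lambda_r\mu_r\ge Q_r-(\omega_r-\Delta)\mu_r^2+\tfrac12|\Delta|\mu_r^2.$$

Put $\beta=\min(|\Delta|,1)/4$. If $\zeta\le N$, it follows that

$$\sum_{r<\zeta}(\omega_r-\Delta)\mu_r^2\ge\tfrac12|\Delta|U_\zeta+\tfrac34Q_0\ge\beta U_\zeta+\beta(Q_0+U_\zeta).\tag{16}$$

Let $n\ge3\Lambda$. By (12) and $\mu_0^2\le Q_0/n^2$,

$$\mu_r^2\le\mu_0^2+\frac{3\Lambda}nU_r\le\frac{3\Lambda}n(Q_0+U_r),\qquad r<\zeta.$$

So $Q_0+U_r$ at most doubles in one step, and there is $i\in\{0,\dots,N\}$ with $2^iQ_0\le Q_0+U_\zeta\le2^{i+1}Q_0$. Then $\mu_r^2\le\Gamma_i:=6\Lambda2^iQ_0/n$ for all $r<\zeta$. Apply Lemma 9 with $g_r=\mu_r^2\mathbf 1_{\{r<\zeta,\ \mu_r^2\le\Gamma_i\}}$ and $A=\beta2^iQ_0$. The probability that (16) holds with a given $i$ is at most $\exp(-4\beta^2n/(3\Lambda^5))$. Summing over $i$ completes the proof. ■

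### 4.2 Balanced laws and periodic sequences

**Example 12** *For $\kappa>1$, put $\rho=1/\kappa$ and $\gamma=\sqrt{1-\rho^2}$, and consider in $\mathbb R^2$*

$$\sigma=\{\rho x_1+\gamma x_2\ge0,\ \rho x_1-\gamma x_2\ge0\},\qquad x^0=(-1,0)'.$$

*Condition (2) holds with $z=y+(1,0)'$, $R=1$ and $\delta=\rho$. Here $\ell_0=0$.*

While $x_1^r<0$, the iterate is infeasible. Writing $\xi_r=|x_2^r/x_1^r|$, we have $\mu_r=|x_1^r|(\rho+\gamma\xi_r)$ and

$$\xi_{r+1}=\frac{|\xi_r-\lambda_r\gamma(\rho+\gamma\xi_r)|}{1-\lambda_r\rho(\rho+\gamma\xi_r)},$$

provided that the denominator, which equals $x_1^{r+1}/x_1^r$, is positive. If $\rho$ and $\rho\xi_r$ are at most $1/(4\Lambda)$, the denominator is at least $1/2$ and the numerator is $|1-\lambda_r|\xi_r+O(\rho)$. In that case $x_1^{r+1}<0$ and

$$\xi_{r+1}=q_r\xi_r+e_r,\qquad q_r=|1-\lambda_r|,\qquad|e_r|\le C_0\rho(1+\xi_r^2),\tag{17}$$

where $C_0$ depends only on $\Lambda$. This is a perturbed random recursion of the type studied by Kesten [12]. For a balanced law $\mathsf Eq_r^2=1$, which suggests using $\xi_r^2$ as a Lyapunov function.

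**Theorem 13** *For every balanced law and all large $\kappa$, the run in Example 12 satisfies $\mathsf P(\tau\le N)\le CN\kappa^{-4}$ for all $N$. In particular, $\mathsf E\tau\ge c\kappa^4$.*

**Proof.** The variable $q_r$ is nonconstant, since $q_r\equiv1$ would force $\lambda\equiv2$. By the strict Jensen inequality, there is $\beta>0$ such that $\mathsf Eq_r\le1-2\beta$ and $\mathsf Eq_r^3\ge1+2\beta$.

Let $\eta\le1/(4\Lambda)$ be a small constant, assume $\rho\le\eta$, and let $\zeta$ be the first $r$ with $\rho\xi_r>\eta$. Then $\tau\ge\zeta$. For $r<\zeta$ we use (17), the bound $\rho\xi_r\le\eta$, and the inequalities $\xi_{r+1}^3\ge q_r^3\xi_r^3+3q_r^2\xi_r^2e_r$ and $\xi_r^2\le1+\xi_r^3$. For small $\eta$ they give

$$\begin{aligned}
\mathsf E[\xi_{r+1}\mid\mathcal F_r]&\le(1-\beta)\xi_r+C_1\rho,\\
\mathsf E[\xi_{r+1}^2\mid\mathcal F_r]&\le\xi_r^2+C_1(\rho^2+\rho\xi_r+\rho\xi_r^3),\\
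\mathsf E[\xi_{r+1}^3\mid\mathcal F_r]&\ge(1+\beta)\xi_r^3-C_1\rho,
\end{aligned}$$

with $C_1$ independent of $\eta$ and $\rho$. Put $A=C_1/\beta$ and $W_r=\xi_r^2+A\rho(\xi_r-\xi_r^3)$. Then $W_0=0$ and

$$\mathsf E[W_{r+1}\mid\mathcal F_r]\le W_r+C_1(1+2A)\rho^2,\qquad r<\zeta.$$

By (17), $\rho\xi_r\le(\Lambda+2C_0)\eta$ for $r\le\zeta$. We can therefore fix $\eta$ so small that $W_r\ge\xi_r^2/2$ for $r\le\zeta$. Optional stopping yields

$$\frac{\eta^2}{2\rho^2}\,\mathsf P(\zeta\le N)\le\mathsf EW_{\min(N,\zeta)}\le C_1(1+2A)\rho^2N.\qquad■$$

**Remark 14** *The bound (7) must grow at least linearly in $m$, and exactness cannot be dropped from (b).*

For the first claim, fix $\rho$ with $\Lambda\rho^2<1$ and take $\{\rho x_0+\gamma x_i\ge0,\ i=1,\dots,m\}$ in $\mathbb R^{m+1}$, starting from $(-1,0,\dots,0)'$. Here $\kappa=1/\rho$ and $\ell_0=0$. While some inequality is unused, the most violated ones are the unused ones, and a step multiplies $x_0$ by $1-\lambda_r\rho^2>0$. So $\tau\ge m$.

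For the second, take $\{x\ge-t,\ t\in[0,1]\}$ in $\mathbb R$, with $x^0=-1$ and $M>\Lambda$. The selection $\varepsilon_r=\mu_r/M$ gives $x^{r+1}=(1-\lambda_r/M)x^r<0$ for all $r$.

**Theorem 15** *Let $\{\lambda_r\}$ be a positive deterministic sequence of period $l$, and let $\Pi=\prod_{r<l}|1-\lambda_r|$. If $\Pi<1$, then $\tau=\infty$ in Example 12 for all large $\kappa$. If $\Pi\ge1$, then $\tau$ grows at least linearly in $|x^0|$ for the system $\{x\ge-1,\ -x\ge-1\}$.*

**Proof.** Let $\Lambda\ge2$ bound the sequence. If $\Pi<1$, the solution of $Y_{r+1}=q_rY_r+2C_0$, $Y_0=0$, is bounded by some $Y$. For $\rho\le\min(1/Y,1/(4\Lambda))$, induction in (17) gives $\xi_r\le\rho Y_r\le1$ and $x_1^r<0$ for all $r$.

If $\Pi\ge1$, the products $P_r=q_0\cdots q_{r-1}$ are bounded below by some $P>0$. For $r<\tau$ we have $|x^{r+1}|\ge q_r|x^r|-\Lambda$. Hence $|x^r|/P_r\ge|x^0|-\Lambda r/P$ for $r\le\tau$. If $\tau$ is finite, then $|x^\tau|\le1$, and so $\tau\ge(P|x^0|-1)/\Lambda$. ■

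We can now prove the classification.

**Theorem 16** *Independent, identically distributed parameters with values in a compact subset of $(0,\infty)$ are polynomial if and only if their law is balanced. For no balanced law can the exponent $4$ in (7) be lowered. No positive periodic sequence of parameters is polynomial.*

**Proof.** Balanced laws are polynomial by Theorem 7, and the exponent is optimal by Theorem 13. Periodic sequences are excluded by Theorem 15. A law that is not balanced either has $\Delta\ne0$, and is excluded by Theorem 11, or is the constant $2$, which is periodic. ■

## 5 Conclusions

The preference for random parameters expressed in [8] has a worst-case justification once the interval is enlarged. Among uniform laws with left endpoint $\nu\in(0,2)$, exactly one is polynomial. Solving $\mathsf E(1-\lambda)^2=1$ gives its right endpoint,

$$\frac{3-\nu+\sqrt{12-3(1-\nu)^2}}2,$$

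which lies between $2$ and $3$. Using this law requires no knowledge of $\delta$, $R$ or the iteration count.

The classification does not cover unbounded laws or nonperiodic schedules, and the latter can do better. With $\lambda_r\equiv1$, identity (3) and Lemma 4 give $d_r\le R$ within $C\kappa^2(1+\ell_0)$ steps. With $\lambda_r\equiv2$ and $d_0\le R$ we have $Z_r=0$, so the event $G$ is certain. Then (9) and (11), with $p=1$, give $\tau\le C\kappa^2m\log(2\kappa)$. Neither value increases $d_r$. Alternating them in blocks of doubling length therefore yields (7), under (a) or (b), with $\kappa^2$ in place of $\kappa^4$. By Theorems 11, 13 and 15, no single law with compact support in $(0,\infty)$ achieves this.

We do not know whether the factor $\log(2\kappa)$ in (7) is necessary.
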